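\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}\ }

\begin{document}

\title[Student's statistic]{A Mean Square Criterion for Edgeworth Expansions of Student's Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Student's statistic in its self-normalized form, for i.i.d.\ observations that have mean zero and finite moments of all orders but are otherwise arbitrary. For every $p\ge\frac12$ we find a necessary and sufficient condition for a sufficiently long Edgeworth expansion of its distribution function to have $L^2$-error $O(N^{-p})$. For almost every distribution with $m\ge3$ atoms this error is $N^{-(3m-2)/8+o(1)}$, and for $m\ge4$ the best exponent that $m$ atoms allow is $(2m-3)/4$. In the supremum norm we determine the typical exponent exactly for $3\le m\le12$, and show that it is $3m/8+O(\sqrt m)$ in general.
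\end{abstract}

\maketitle

\section{Introduction}

The error of an Edgeworth expansion depends on the moments of the observations and on the smoothness of their distribution. For standardized sums of i.i.d.\ random variables the second influence is fairly well understood. Cram\'er's condition allows as many terms as the moments permit, whereas in the lattice case a sawtooth function enters at order $N^{-1/2}$, see \citet{Esseen}. In between, the error depends on how closely the characteristic function returns to modulus one. \citet{AP} obtained expansions under a weak form of Cram\'er's condition. \citet{Bobkov} characterized the polynomial rates between $N^{-1/2}$ and $N^{-1}$ up to logarithmic factors, and \citet{DF} showed that for a distribution with $m$ atoms the error is typically of order $N^{-(m-1)/2}$.

In statistics the sum is usually divided by an estimate of its standard deviation. Let $X,X_1,X_2,\dots$ be i.i.d.\ with
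\begin{equation}\label{mom}
EX=0,\qquad EX^2=1,\qquad E|X|^r<\infty\quad\text{for all } r>0,
\end{equation}
and define
\begin{equation}
S_N=\sum_{i=1}^NX_i,\qquad V_N=\sum_{i=1}^NX_i^2,\qquad W_N=\frac{S_N}{\sqrt{V_N}},
\end{equation}
with $W_N=0$ if $V_N=0$. We compare $F_N(x)=P(W_N\le x)$ with its formal Edgeworth expansion $\Psi_{N,k}$, and write
\begin{equation}
\Psi_{N,k}(x)=\Phi(x)+\varphi(x)\sum_{j=1}^kN^{-j/2}Q_j(x),\qquad D_{N,k}=F_N-\Psi_{N,k}.
\end{equation}
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and the $Q_j$ are the usual polynomials, determined by the moments of $X$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on the line.

Student's statistic equals $W_N\{(N-1)/(N-W_N^2)\}^{1/2}$. On $|x|\le N^{1/4}$ this change of variable has derivative close to one, and outside this interval all tails are smaller than any power of $N$. Up to $O(N^{-(k+1)/2})$, the Edgeworth error of Student's statistic on this interval therefore has norms comparable to those of $D_{N,k}$. We shall only speak of $W_N$.

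Expansions of any length are available if $X$ has an absolutely continuous component, or if $(X,X^2)$ satisfies Cram\'er's condition. We refer to \citet{Chung}, \citet{BG}, \citet{Hall} and, for non-uniform bounds in the symmetric case, \citet{BeRo}. No discrete distribution is covered by these results. Without such conditions one has the Berry--Esseen bound of \citet{BeG}, the leading term of \citet{HW} and, for non-lattice $X$, the one-term expansion with remainder $o(N^{-1/2})$ of \citet{BP}.

\citet{GvZ} raised the question of what happens beyond this in the discrete case. For $X$ uniform on $\{-1,0,1\}$ they found an oscillating term of exact order $N^{-1/2}$, even though the atoms of $W_N$ away from the origin are $O(N^{-1})$. They also named two obstacles to an expansion with error $O(N^{-p})$: jumps that are too large, and intervals of length $N^{-p}$ that carry too much probability. What, then, decides whether such an expansion exists for a given distribution and a given $p$?

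If the error is measured in mean square, there is a complete answer. Let
\begin{equation}\label{IN}
\psi(s,u)=Ee^{i(sX+uX^2)},\qquad
I_N=\int_1^\infty\int_{|u|\le s/\sqrt N}|\psi(s,u)|^N\,du\,\frac{ds}{s^3}.
\end{equation}

\medskip\noindent
{\bf Theorem 1.1.} {\it Suppose that \eqref{mom} holds, and let $p\ge\frac12$ and $k\ge2p-1$. Then
\begin{equation}
\|D_{N,k}\|_2=O(N^{-p})\qquad\text{if and only if}\qquad I_N=O(N^{-2p}).
\end{equation}
If $k>2p-1$, the same is true with $o$ in place of $O$ on both sides.}
\medskip

In particular, the expansion with $k\ge1$ terms has $L^2$-remainder $o(N^{-k/2})$ exactly when $I_N=o(N^{-k})$. Roughly speaking, a point $(s,u)$ where $|\psi|^N$ is close to one produces a wave of frequency $s\sqrt N$ in $F_N$, located near $x=-2u\sqrt N/s$. The wedge in \eqref{IN} selects the waves that fall in the bulk of the distribution. For lattice $X$ we have $I_N\asymp N^{-1}$. The weight $s^{-3}$ can be recognized in the Fourier series of G\"otze and van Zwet, whose $j$-th term has amplitude proportional to $j^{-1}\varphi(x)\exp(-\pi^2j^2x^2/6)$ and hence squared norm of order $j^{-3}$.

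Next we turn to discrete observations. Fix $m\ge3$ and positive weights $w_1,\dots,w_m$ with sum one. For $a\in\R^m$ with distinct coordinates let
\begin{equation}\label{model}
P\Bigl(X=\frac{a_j-\bar a}{\sigma}\Bigr)=w_j,\qquad \bar a=\sum w_ja_j,\qquad\sigma^2=\sum w_j(a_j-\bar a)^2 .
\end{equation}

\medskip\noindent
{\bf Theorem 1.2.} {\it Let $X$ be given by \eqref{model} and let $k\ge m$.

{\rm(a)} For Lebesgue almost every $a$,
\[
\|D_{N,k}\|_2=N^{-(3m-2)/8+o(1)}.
\]

{\rm(b)} Let $m\ge4$. There is no $a$ for which $\|D_{N,k}\|_2=O(N^{-p})$ with $p>(2m-3)/4$. If the $a_j$ are the square roots of distinct primes, this bound holds for every $p<(2m-3)/4$.}
\medskip

Thus a typical additional atom improves the error by a factor $N^{-3/8}$, where a standardized sum gains $N^{-1/2}$. From five atoms on, the typical distributions are not the best ones. For the supremum norm we put
\[
\gamma_3=\frac34,\qquad\gamma_m=\frac{3m-4}8\quad\text{for } m\ge4 .
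\]

\medskip\noindent
{\bf Theorem 1.3.} {\it Let $X$ be given by \eqref{model} and let $k\ge m$. For almost every $a$ the following statements hold for every $\eps>0$.

{\rm(a)} $\|D_{N,k}\|_\infty\ge N^{-\gamma_m-\eps}$ for all large $N$, and
\[
\|D_{N,k}\|_\infty=\begin{cases}O(N^{-\gamma_m+\eps})&\text{if } m\le12,\\[1mm]
O\bigl(\min\{N^{-m/3+\eps},\,N^{-3m/8+7\sqrt m}\}\bigr)&\text{if } m\ge13.\end{cases}
\]

{\rm(b)} For every $m\ge3$, $D_{N,k}(x)=O(N^{-\gamma_m+\eps})$ at almost every $x$.

{\rm(c)} If $0<p<\min\{(m-2)/2,\,m/3\}$, then
\[
\sup_xP(x\le W_N\le x+N^{-p})=O(N^{-p}).
\]}

The lower bound in (a) will be proved for every $k$. Hence for $5\le m\le11$ there are values of $p$, such as $p=7/5$ for $m=5$, for which neither obstacle of G\"otze and van Zwet is present anywhere on the line, and yet no Edgeworth expansion has uniform error $O(N^{-p})$.

We do not know whether $\gamma_m$ is the exact exponent in the supremum norm for $m\ge13$, and we have no counterpart of Theorem 1.1 for that norm. The exponents $m/3$ and $3m/8$ play the parts of the classical $\frac23$ and the conjectured $\frac12$ in the circle problem, for which see \citet{Huxley}. Our last bound in (a) improves on $m/3$ only for very large $m$, but it identifies the slope $\frac38$.

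Several ideas used below have older sources. Integrals of a joint characteristic function along parabolas were applied to self-normalized sums by \citet{LMRS}. The additive structure of the level sets of $|\psi|$ is exploited in the spirit of \citet{Halasz}, and the sorting of a moment by rank in Section 4 is modelled on \citet{Rogers}. That the nonlinear part of a statistic can create a nearly lattice structure is known from an example for $U$-statistics, discussed in \citet{BlG}.

Theorem 1.1 is proved in Section 2. In Section 3 we evaluate the criterion for finitely many atoms, which gives Theorem 1.2. Section 4 contains the proof of Theorem 1.3.

\section{Proof of Theorem 1.1}

We write $S,V,W,D$ for $S_N,V_N,W_N,D_{N,k}$ and put
\[
L=\sqrt N,\qquad K=N^{\eps},\qquad\theta=K^3/L .
\]
Here $\eps>0$ is small and fixed, and $N$ is large. The numbers $A$ and $B$ are large and fixed, and positive constants $c,C$ may depend on all fixed parameters and on the distribution of $X$. Only frequencies of size $O(N^A)$ will matter. A quantity is called negligible, and is denoted by $\nu$, if it is $O(N^{-r})$ for every $r$, uniformly in these frequencies. By \eqref{mom}, the complement of the event
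\[
\mathcal E=\{|S|\le KL,\ |V-N|\le KL\}
\]
has negligible probability.

\step{Level sets} For $\xi=(s,u)$ let $\rho(\xi)=(1-|\psi(\xi)|)^{1/2}$. Since $2\rho(\xi)^2=\min_\alpha E|e^{i(sX+uX^2)}-e^{i\alpha}|^2$, we have
\begin{equation}\label{tri}
\rho(\xi\pm\xi')\le\rho(\xi)+\rho(\xi'),\qquad\rho(\xi)\le C|\xi|,\qquad|\psi|^N\le e^{-N\rho^2}.
\end{equation}
Choose $s_0\in(0,1]$ so that $|\psi(s,0)|<1$ for $0<s\le4s_0$, with $s_0=1$ if $X$ is non-lattice. Then
\begin{equation}\label{loc}
\rho(s,u)\ge c|s|-C|u|\qquad\text{for }|s|\le4s_0 .
\end{equation}
For $\delta>0$ define
\[
\Gamma(\delta)=\{\xi:\ s\ge s_0,\ |u|\le\delta s,\ \rho(\xi)\le\delta\},\qquad J(\delta)=\int_{\Gamma(\delta)}\frac{d\xi}{s^3},
\]
and let $R(\delta)$ be the smallest value of $s$ on $\Gamma(\delta)$, or $\infty$ if this set is empty. The function $J$ is nondecreasing and $J(\delta)\le C\delta$.

By \eqref{tri} and \eqref{loc}, a horizontal segment of length $s_0$ meets $\{\rho\le\delta\}$ in a set of measure $O(\delta)$, so that $J(\delta)\le C\delta^2$. If $X$ is lattice, then for small $\delta$ the set $\Gamma(\delta)$ contains a disc of radius $c\delta$ around a fixed point $(s,0)$ with $s>1$, and both $J(1/L)$ and $I_N$ are of exact order $N^{-1}$. In all cases we therefore have
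\[
cJ(1/L)\le I_N\le C\sum_{j\ge0}2^{-Bj}J(2^j/L).
\]
Hence $I_N=O(N^{-2p})$ if and only if $J(\delta)=O(\delta^{4p})$ as $\delta\to0$, and similarly for $o$.

Suppose that $R=R(\delta)$ is finite, take $\xi_0=(R,u_0)\in\Gamma(\delta)$, and put
\[
\Omega(\delta)=\Gamma(4\delta)\cap\{R\le s\le3R\}.
\]
Let $\mathcal Q$ be a translate of $[0,R]\times[0,\delta R]$. For any $\xi'\in\mathcal Q\cap\{\rho\le\delta\}$, the translation $\xi\mapsto\xi-\xi'+2\xi_0$ maps this intersection into $\Omega(\delta)$. Writing $|\cdot|$ for Lebesgue measure, we obtain
\begin{equation}\label{rect}
|\mathcal Q\cap\{\rho\le\delta\}|\le|\Omega(\delta)|\le27R^3J(4\delta).
\end{equation}
For $H\ge R$, the set $\Gamma(\delta)\cap\{s\le2H\}$ is covered by $C(H/R)^2$ such rectangles. Summation over dyadic ranges of $s$ gives
\begin{equation}\label{tail}
\int_{\Gamma(\delta),\,s\ge H}\frac{d\xi}{s^3}\le C\,\frac{|\Omega(\delta)|}{HR^2}\le C\,\frac RH\,J(4\delta),\qquad H\ge R.
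\end{equation}

\step{Low frequencies} Let $f$ and $g$ be the Fourier--Stieltjes transforms of $F_N$ and $\Psi_{N,k}$. Then
\begin{equation}\label{FT}
f(t)-g(t)=-it\int e^{itx}D(x)\,dx,\qquad\|D\|_2^2=\frac1\pi\int_0^\infty|f(t)-g(t)|^2\frac{dt}{t^2}.
\end{equation}
We recall how $g$ arises. Put $Z=S/L$ and $Y=(V-N)/L$, so that $W=Z(1+Y/L)^{-1/2}$. For $|Y|\le L/2$, Taylor's formula gives
\[
e^{itW}=e^{itZ}\sum_{j=0}^k(Y/L)^jP_j(itZ)+O\bigl(|Y/L|^{k+1}|tZ|(1+|tZ|)^k\bigr),
\]
where $P_0=1$ and the other $P_j$ are polynomials that vanish at zero. The expectations of the terms are combinations of derivatives of the characteristic function of $(Z,Y)$ at $(t,0)$. For $|t|\le cL$ these derivatives have expansions in powers of $1/L$, with remainders bounded by $L^{-k-1}e^{-t^2/4}$ times a polynomial in $|t|$, which vanishes at zero for the function itself. This needs moments only \citep[Section 9]{BR}; if $X$ takes just two values, $Y$ is a multiple of $Z$ and the one-dimensional result applies. Collecting the powers up to $L^{-k}$ produces $g$, and
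\begin{equation}\label{low}
|f(t)-g(t)|\le C|t|(1+|t|)^kL^{-k-1}\qquad\text{for }|t|\le L^{1/2}.
\end{equation}
The contribution of $g$ from $|t|\ge L^{1/2}$ is negligible. Since $\Psi_{N,k'}-\Psi_{N,k}=O(L^{-k-1})$ in both norms for $k'>k$, we may take $k$ as large as we please when proving upper bounds, at the cost of this term.

\step{Integration along parabolas} Let $M$ run through the points $e^{n\theta}$, $n\in\mathbb Z$, with $M\ge\frac12L^{-1/2}$, and put
\[
\Delta_M(r)=\{s>0:\ |\log(s/M)|\le r\theta\}.
\]
For fixed $r$ these intervals have bounded overlap. Take a smooth function $0\le\zeta_M\le1$ that equals one on $\Delta_M(2)$, vanishes off $\Delta_M(4)$ and has $j$-th derivative $O((\theta M)^{-j})$. If $V>0$, the substitution $t=s\sqrt V$ yields, for every real $\lambda$,
\begin{equation}\label{id}
\int_0^\infty e^{i(tW+\lambda t^2)}\zeta_M\Bigl(\frac t{\sqrt V}\Bigr)\frac{dt}t=\int_0^\infty e^{i(sS+\lambda s^2V)}\zeta_M(s)\frac{ds}s .
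\end{equation}
The left side is a Fourier transform in the variable $t^2$, and the expectation of the right side is
\[
G_M(\lambda)=\int_0^\infty\psi(s,\lambda s^2)^N\zeta_M(s)\frac{ds}s .
\]
Let $\lambda_M=K^2(M+1)/(M^2L)$. On $\mathcal E$ we have $|W|\le2K$. For $|\lambda|\ge\lambda_M$ the phase on the left of \eqref{id} thus has derivative at least $|\lambda|ML$ in modulus, while the amplitude varies on the scale $K^3M$. Integration by parts bounds the integral by $C(K^3M^2L|\lambda|)^{-j}$ for any $j$, so that these $\lambda$ contribute negligibly. Moreover $\zeta_M(t/\sqrt V)=1$ on $\mathcal E$ if $t\in L\Delta_M(1)$. We invert the Fourier transform and take expectations, and arrive at
\begin{equation}\label{inv}
f(t)=\frac{t^2}\pi\int_{|\lambda|\le\lambda_M}G_M(\lambda)e^{-i\lambda t^2}\,d\lambda+\nu,\qquad t\in L\Delta_M(1).
\end{equation}
If $M\le2s_0$, then \eqref{loc} gives $\rho\ge cL^{-1/2}$ at all points involved. Hence $f(t)$ is negligible for $L^{1/2}\le t\le2s_0L$.

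From now on let $M\ge s_0/2$ and $|\lambda|\le\lambda_M$, and put $R_*=R(\theta)$. Consider two points $(s,\lambda s^2+z)$ and $(s',\lambda s'^2+z')$ with $s,s'\in\Delta_M(5)$ and $|z|,|z'|\le1/L$, at both of which $\rho\le K/L$. Then
\begin{equation}\label{sep}
|s-s'|\le CK/L\qquad\text{or}\qquad|s-s'|\ge R_* .
\end{equation}
Indeed, their difference has $\rho\le2K/L$, and its second coordinate is at most $CK^2|s-s'|/L+2/L$ in modulus. If $|s-s'|\le s_0$ we apply \eqref{loc}. Otherwise the difference or its negative lies in $\Gamma(\theta)$.

It follows that the $s\in\Delta_M(4)$ with $\rho(s,\lambda s^2)\le K/L$ form at most $C(1+\theta M/R_*)$ clusters of diameter $O(K/L)$. If $s^*$ minimizes $\rho(s,\lambda s^2)$ in a cluster, then $2\rho(s,\lambda s^2)\ge c|s-s^*|$ throughout that cluster, by \eqref{tri} and \eqref{loc}. Therefore
\begin{equation}\label{arc}
\int_{\Delta_M(4)}e^{-N\rho(s,\lambda s^2)^2/2}\,ds\le\frac CL\Bigl(1+\frac{\theta M}{R_*}\Bigr).
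\end{equation}

\step{Sufficiency} Let $M\ge2s_0$ and write $\psi(s,\lambda s^2)=e^{i\lambda s^2}h(s)$. The vector $\mathbf X=(X,X^2-1)$ is centred. The gradient of its characteristic function therefore equals $iE\,\mathbf X(e^{i\xi\cdot\mathbf X}-e^{i\alpha})$ for every $\alpha$, and is $O(\rho(\xi))$. As $\lambda$ and $\lambda s$ are bounded, $h'=O(\rho)$ and the higher derivatives of $h$ are bounded. By the chain rule,
\[
|(h^N)^{(j)}|\le CL^j(1+L\rho)^j|h|^{N-j}\le CL^je^{-N\rho^2/2}.
\]
The $j$-th derivative of $\zeta_M(s)/s$ is $O(L^j/M)$, and the phase of the remaining factor $e^{iN\lambda s^2}$ in $G_M$ has derivative of exact order $|\lambda|MN$. Integrating by parts $B$ times when $|\lambda|ML\ge1$, we find
\[
|G_M(\lambda)|\le\frac CM(1+|\lambda|ML)^{-B}\int_{\Delta_M(4)}e^{-N\rho(s,\lambda s^2)^2/2}\,ds .
\]
We apply Plancherel's theorem in the variable $t^2$ to \eqref{inv}. We then use \eqref{arc} for one factor of $|G_M|^2$ and substitute $u=\lambda s^2$ in the other. This gives
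\begin{equation}\label{block}
\begin{split}
&\int_{L\Delta_M(1)}|f(t)|^2\frac{dt}{t^2}\le CML\int_{|\lambda|\le\lambda_M}|G_M(\lambda)|^2d\lambda+\nu\\
&\qquad\le C\Bigl(1+\frac{\theta M}{R_*}\Bigr)\int_{\Gamma(\theta),\,s\in\Delta_M(4)}\Bigl(1+\frac{L|u|}s\Bigr)^{-B}e^{-N\rho^2/2}\,\frac{d\xi}{s^3}+\nu .
\end{split}
\end{equation}
The factor multiplying $s^{-3}$ in the last integrand is $O(2^{-Bj})$ outside $\Gamma(2^j/L)$. By \eqref{tail}, the terms containing $\theta M/R_*$ contribute at most $C\theta J(4\theta)$ for each dyadic range of $M$. We sum over $M$, and use \eqref{low} for small $t$ and $|f|\le1$ for $t\ge N^A$. The result is
\begin{equation}\label{upper}
\|D\|_2^2\le C\sum_{j\ge0}2^{-Bj}J(2^j/L)+C\theta J(4\theta)\log N+CN^{-A}+CN^{-k-1}.
\end{equation}
Suppose that $J(\delta)=O(\delta^{4p})$, and take $B>4p$ and $A>2p$. The first term is $O(N^{-2p})$, and it is $o(N^{-2p})$ by dominated convergence if $J(\delta)=o(\delta^{4p})$. The second term is $o(N^{-2p})$ if $\eps$ is small. This proves both sufficiency statements.

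\step{Necessity} Here $k$ is arbitrary. Define
\[
T_M(\lambda)=\int_0^\infty f(t)e^{i\lambda t^2}\zeta_M(t/L)\frac{dt}t .
\]
We claim that there is an $\eta>0$ with the following property for large $N$. If
\begin{equation}\label{hyp}
(s_1,u_1)\in\Gamma(4\eta/L),\qquad s_1\in\Delta_M(1),\qquad s_1\le3\min(L^{1/2}R_*,N^A),
\end{equation}
then
\begin{equation}\label{big}
|T_M(\lambda)|\ge\frac1{ML}\qquad\text{for }\lambda=u_1/s_1^2 .
\end{equation}
To see this we substitute as in \eqref{id}. On $\mathcal E$ only $s\in\Delta_M(5)$ contribute, so that
\[
T_M(\lambda)=\int_{\Delta_M(5)}E\Bigl[e^{i(sS+\lambda s^2V)}\zeta_M(s\sqrt V/L)\Bigr]\frac{ds}s+\nu .
\]
First let $|s-s_1|>K^2/L$. As a function of $V$, the cutoff is a smooth bump on the scale $K^3L$. Up to a negligible term it is therefore a superposition of the functions $e^{izV}$ with $|z|\le1/L$, with bounded total weight. Since $|s-s_1|\le C\theta M<R_*$, it follows from \eqref{sep} that $\rho(s,\lambda s^2+z)>K/L$ for all these $z$. The expectation is thus negligible.

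If $|s-s_1|\le K^2/L$, the cutoff equals one on $\mathcal E$. With $s=s_1+y/L$ we obtain
\[
s_1L\,T_M(\lambda)=\int_{|y|\le K^2}\psi(s,\lambda s^2)^N\,\frac{s_1}s\,dy+\nu .
\]
Here $|\lambda s^2-u_1|\le12\eta|y|/N$. If $\alpha$ is the argument of $\psi(s_1,u_1)^N$, then
\[
E|e^{i(s_1S+u_1V)}-e^{i\alpha}|^2=2(1-|\psi(s_1,u_1)|^N)\le32\eta^2 ,
\]
and hence
\[
|\psi(s,\lambda s^2)^N-e^{i\alpha}Ee^{iyS/L}|\le C\eta(1+|y|).
\]
For $\eta\le\frac14$, \eqref{tri} and \eqref{loc} also give $\rho(s,\lambda s^2)\ge(c|y|-1)/L$, so the integrand is dominated by $Ce^{-cy^2}$. By the central limit theorem, $s_1L|T_M(\lambda)|\to\sqrt{2\pi}$ as $N\to\infty$ and $\eta\to0$, uniformly under \eqref{hyp}. This proves \eqref{big}.

Now let $\delta=\eta/L$ and $R=R(\delta)$, and suppose first that $R\le\min(L^{1/2}R_*,N^A)$. Then \eqref{hyp} holds at every point of $\Omega_M=\Omega(\delta)\cap\{s\in\Delta_M(1)\}$. Let $\Lambda_M$ be the set of values of $u/s^2$ on $\Omega_M$. By \eqref{arc}, for each $\lambda\in\Lambda_M$ the $s$ with $(s,\lambda s^2)\in\Omega_M$ have measure $O(1/L)$. From \eqref{big} and Plancherel's theorem we get
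\[
|\Omega_M|\le\frac{CM^2}L|\Lambda_M|\le CM^4L\int|T_M(\lambda)|^2d\lambda\le CM^3\int_{L\Delta_M(4)}|f(t)|^2\frac{dt}{t^2}.
\]
We sum over $M\asymp R$, and conclude from \eqref{tail} and \eqref{FT} that
\[
J(\delta)\le CR^{-3}|\Omega(\delta)|\le C\|D\|_2^2+\nu .
\]
If $R>L^{1/2}R_*$, then \eqref{tail} applied to $\Gamma(\theta)$ shows that $J(\delta)\le CL^{-1/2}J(4\theta)$. If $R>N^A$, then $J(\delta)\le CN^{-A}$. In all cases
\begin{equation}\label{lower}
J(\eta/L)\le C\|D\|_2^2+CL^{-1/2}J(4\theta)+CN^{-A}.
\end{equation}

Suppose that $\|D\|_2=O(N^{-p})$. Take $A>2p$, and $\eps$ so small that $K^{12p}\le L^{1/4}$. If $J(\delta)=O(\delta^b)$ for some $0\le b\le4p$, the middle term in \eqref{lower} is $O(L^{-b-1/4})$. As $J$ is monotone, it follows that $J(\delta)=O(\delta^{\min(4p,\,b+1/4)})$. Starting from $b=0$ we reach $b=4p$ in finitely many steps. The middle term is then $o(N^{-2p})$, which also gives the statement with $o$. The proof of Theorem 1.1 is complete.

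\section{Evaluation of the criterion for finitely many atoms}

Let $X$ be given by \eqref{model}, put $d=m-1$, and write $\langle y\rangle$ for the distance from $y$ to $2\pi\mathbb Z$. In the coordinates $s'=s/\sigma-2\bar au/\sigma^2$ and $u'=u/\sigma^2$, expansion of $1-|\psi|^2$ shows that
\begin{equation}\label{dio}
\rho(s,u)\asymp\max_{i,j}\,\langle s'(a_i-a_j)+u'(a_i^2-a_j^2)\rangle .
\end{equation}
Let $\mu(\delta,H,U)$ be the area of $\{\rho\le\delta,\ |s|\le H,\ |u|\le U\}$, where $\delta\le1$. The $d$ phases with $i=m$ in \eqref{dio} map $[0,H]\times[0,U]$ into a torus, which we divide into $O(\delta^{-d})$ cubes of side $c\delta$. One cube has a preimage of area at least $c\delta^dHU$. Subtracting a point of this preimage, we see that
\begin{equation}\label{pig}
\mu(\delta,H,U)\ge c\delta^dHU .
\end{equation}
As $m\ge3$, the covariance matrix of $(X,X^2)$ is nonsingular. Hence $\rho(\xi)\ge c|\xi|$ on a disc $|\xi|\le c_0$ with $c_0\le\frac18$, locally uniformly in $a$. This disc contributes $O(\delta^2)$ to $\mu$.

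\step{Typical atoms} Let $a$ range over a cube whose $m$ sides are disjoint closed intervals, and fix $\xi'=(s',u')$ with $|\xi'|\ge c$. On all but at most one of these intervals, the derivative of $y\mapsto s'y+u'y^2$ is of exact order $|\xi'|$. Fix the coordinate of $a$ that belongs to the exceptional interval, or any coordinate if there is none. If the right side of \eqref{dio} is at most $C\delta$, each of the other $d$ coordinates is confined to a set of measure $O(\delta)$.

For $U\le H$, Fubini's theorem now shows that the part of $\mu(\delta,H,U)$ outside the disc has integral $O(\delta^dHU)$ over the cube. We apply Markov's inequality and the Borel--Cantelli lemma to dyadic $\delta,H,U$. It follows that for almost every $a$, and all $\eps$ and $A$,
\begin{equation}\label{area}
\mu(\delta,H,U)\le C\delta^2+C\delta^{d-\eps}HU\qquad\text{for }\delta\le U\le H\le\delta^{-A},
\end{equation}
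where the first term accounts for the disc and the second for the rest. A point with $\rho\le\delta$ is the centre of a disc of radius $\delta$ on which $\rho\le C\delta$. Thus, for small $\delta$ and in the same range,
\begin{equation}\label{empty}
\rho(s,u)\le\delta,\quad\tfrac14\le s\le H,\quad|u|\le U\qquad\Longrightarrow\qquad HU\ge c\delta^{2-d+\eps}.
\end{equation}
We call $a$ typical if these statements hold and $X$ is non-lattice.

Let $a$ be typical. Taking $U=\delta H$ in \eqref{empty} gives $R(\delta)\ge c\delta^{-(d-1)/2+\eps}$. Summation of \eqref{area} over the dyadic $H$ above this bound gives $J(\delta)\le C\delta^{(3d+1)/2-2\eps}$.

In the other direction, take $H=\delta^{-(d-1)/2-\eps}$. Then $\mu(\delta,H,\delta H)\ge c\delta^{2-2\eps}$ by \eqref{pig}, whereas $\mu(\delta,\delta^{2\eps}H,\delta H)\le C\delta^{2-\eps}$ by \eqref{area}. By symmetry, a part of the first set of area at least $c\delta^2$ has $\delta^{2\eps}H\le s\le H$, and this part lies in $\Gamma(\delta^{1-2\eps})$. Hence $R(\delta^{1-2\eps})\le H$ and $J(\delta^{1-2\eps})\ge c\delta^2H^{-3}$. Since $\eps$ is arbitrary,
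\begin{equation}\label{typ}
R(\delta)=\delta^{-(d-1)/2+o(1)},\qquad J(\delta)=\delta^{(3d+1)/2+o(1)}.
\end{equation}
Substitution in \eqref{upper} and \eqref{lower} gives $\|D\|_2^2=L^{-(3d+1)/2+o(1)}$, which is part (a) of Theorem 1.2.

\step{Arbitrary atoms} Now let $d\ge3$ and let $a$ be arbitrary. By \eqref{rect} and \eqref{pig},
\[
J(4\delta)\ge cR^{-3}\mu(\delta,R,\delta R)\ge c\,\delta^{d+1}/R\qquad\text{if }R=R(\delta)<\infty .
\]
Apply \eqref{pig} with $U=\delta^\eps$ and $H=C_1\delta^{2-d-\eps}$, where $C_1$ is so large that the disc cannot account for the area. We find a point with $\rho\le\delta$, $c_0/2\le s\le H$ and $|u|\le\delta^\eps$. A bounded integer multiple of it belongs to $\Gamma(\delta_1)$, where $\delta_1=C\max(\delta,|u|/s)$ tends to zero with $\delta$. If the maximum equals $\delta$, then $s\le C\delta_1^{2-d-\eps}$. Otherwise $s\le C/\delta_1$, which implies the same bound because $d\ge3$. Hence
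\[
J(4\delta_1)\ge c\,\delta_1^{2d-1+\eps}
\]
for arbitrarily small $\delta_1$. By the necessity part of Theorem 1.1, $\|D\|_2=O(N^{-p})$ forces $4p\le2d-1=2m-3$.

\step{Square roots of primes} Let $a_j=\sqrt{\ell_j}$ with distinct primes $\ell_j$. Since the $a_j^2$ are integers, $u'$ can be eliminated from \eqref{dio}. Thus $\rho\le2\delta$ implies $\langle s'\alpha_j\rangle\le C\delta$ for $2\le j\le d$, where
\[
\alpha_j=(\ell_1-\ell_m)(a_j-a_m)-(\ell_j-\ell_m)(a_1-a_m).
\]
These numbers are algebraic and linearly independent over $\mathbb Q$, because the $a_j$ are. The theorem of \citet{Schmidt} states that if $1,\beta_1,\dots,\beta_n$ are real algebraic numbers, linearly independent over $\mathbb Q$, then $\max_i\operatorname{dist}(l\beta_i,\mathbb Z)\ge c\,l^{-1/n-\eps}$ for all integers $l\ge1$. We apply it to the $d-2$ ratios $\alpha_j/\alpha_2$, $j\ge3$, and the integer nearest to $|s'\alpha_2|/(2\pi)$. It follows that either $|s'|\le C\delta$ or $|s'|\ge R_1$, where $R_1=c\delta^{2-d+\eps}$.

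On $\{\rho\le\delta\}$ the values of $s'$ therefore form clusters of diameter $O(\delta)$ at mutual distance at least $R_1$, and $R(\delta)\ge cR_1$. For given $s'$, the admissible $u'$ with $|u'|\le C\delta H$ have measure $O(\delta(1+\delta H))$. Summing over dyadic $H\ge cR_1$, we obtain
\[
J(\delta)\le C\sum_H\frac{\delta^2(1+\delta H)}{R_1H^2}\le C\delta^2R_1^{-3}+C\delta^3R_1^{-2}\le C\delta^{2d-1-3\eps}.
\]
An application of Theorem 1.1 completes the proof of Theorem 1.2.

\section{Evaluation of the uniform error}

Let $a$ be typical. We write $y\lesssim z$ if $y\le CK^{C'}z$ with $C'$ depending on $m$ only. We shall use two standard estimates. The first is van der Corput's lemma \citep[Chapter VIII]{Stein}: if $h$ is smooth and compactly supported in an interval on which the real phase $\phi$ satisfies $|\phi''|\ge\Lambda$, then $|\int he^{i\phi}|\le C\Lambda^{-1/2}\|h'\|_1$. The second is Carlson's inequality $\|\hat h\|_1\le C\|h\|_2^{1/2}\|h'\|_2^{1/2}$.

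\step{The lower bound} Take $(s_1,u_1)\in\Gamma(\eta/L)$ with $s_1=R(\eta/L)$. By \eqref{typ}, $s_1=L^{(d-1)/2+o(1)}$, and \eqref{hyp} holds for a suitable $M$. Let $\lambda=u_1/s_1^2$ and $h(t)=\zeta_M(t/L)e^{i\lambda(t-ML)^2}$. This function lives on an interval of length $O(K^3M)$. By \eqref{big}, \eqref{FT} and Carlson's inequality,
\[
\frac1{ML}\le|T_M(\lambda)|\le\|D\|_\infty\|\hat h\|_1+\nu\le CK^3(1+|u_1|)^{1/2}\|D\|_\infty+\nu .
\]
As $|u_1|\le s_1/L$, we get $\|D\|_\infty\gtrsim(Ls_1)^{-1}(1+s_1/L)^{-1/2}=N^{-\gamma_m+o(1)}$, whatever $k$ may be.

\step{Dyadic blocks} From now on $h$ denotes a number in $[N^{-m},1]$. Let $\kappa$ be a smooth even probability density supported by $[-1,1]$, and let $\kappa_h(x)=h^{-1}\kappa(x/h)$. Let $\beta$ be smooth and supported by $[\frac12,2]$, with $\sum_{l\in\mathbb Z}\beta(2^{-l}t)=1$ for $t>0$. For dyadic $H$ with $1\le H\le K/(hL)$ define
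\[
Z_H(x)=\int_0^\infty e^{-itx}f(t)\,\hat\kappa(ht)\,\beta\Bigl(\frac t{HL}\Bigr)\frac{dt}t .
\]
Since $F_N$ is monotone and $\Psi_{N,k}'$ is bounded, $|D(x)|\le\max_\pm|D*\kappa_h(x\pm h)|+Ch$. Recall that $f$ is negligible on $[L^{1/2},2L]$. For large $k$, Fourier inversion and \eqref{low} give
\begin{equation}\label{smooth}
|D(x)|\le\max_\pm\sum_H|Z_H(x\pm h)|+Ch .
\end{equation}

We split $Z_H$ by a smooth partition of unity subordinate to the intervals $L\Delta_M(1)$ and insert \eqref{inv}. Each resulting integral over $t$ has phase $-(tx+\lambda t^2)$, and its amplitude is a bump of height $O(HL)$ on the scale $K^3H$. By the trivial bound and van der Corput's lemma it is $\lesssim H^2L(1+|\lambda|H^2)^{-1/2}$. By integration by parts it is negligible unless
\[
|x+2\lambda ML|\le K^4(1+|\lambda|H^2)/H .
\]
In the variables $s$ and $u=\lambda s^2$, only the strip
\[
\Sigma=\Bigl\{\frac H4\le s\le4H,\quad|u|\le\frac{CK^2H}L,\quad\Bigl|u+\frac{xs}{2L}\Bigr|\le\frac{CK^4(1+|u|)}L\Bigr\}
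\]
remains. It is empty unless $|x|\le CK^4$. Put $U=|x|H/L$, so that $U\lesssim H/L$. On $\Sigma$ we have $1+|u|\asymp1+U$ and $|u|\lesssim U+1/L$. Hence
\begin{equation}\label{strip}
|Z_H(x)|\lesssim\frac{L\,|\Sigma'|}{H(1+U)^{1/2}}+\nu,\qquad\Sigma'=\Sigma\cap\{\rho\le K/L\}.
\end{equation}

For an integer $1\le n\le L$, the strip is covered by $n$ rectangles of width $\lesssim H/n$ and height $\lesssim U/n+1/L$. In each of them we subtract a point of $\Sigma'$, if there is one, and apply \eqref{area} with $\delta=2K/L$, enlarging the sides by powers of $K$ where necessary. This gives
\[
|\Sigma'|\lesssim L^{-2}\bigl(n+HUL^{2-d}/n+HL^{1-d}\bigr).
\]
With $n$ as close as possible to $(HUL^{2-d})^{1/2}$ we obtain
\[
|\Sigma'|\lesssim L^{-2}\bigl(1+(HUL^{2-d})^{1/2}+H(1+U)L^{1-d}\bigr).
\]
By \eqref{empty}, $\Sigma'$ is empty unless $H(U+1/L)L^{2-d}\gtrsim1$. The first term in parentheses may therefore be dropped, and $Z_H$ is negligible unless $H\gtrsim L^{(d-1)/2}$. Now \eqref{strip} yields
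\begin{equation}\label{Z1}
|Z_H(x)|\lesssim L^{-d/2}\max(H,L)^{-1/2}+(1+U)^{1/2}L^{-d},
\end{equation}
and, in view of the lower limit on $H$,
\begin{equation}\label{Z2}
|Z_H(x)|\lesssim N^{-\gamma_m}+(1+U)^{1/2}L^{-d}.
\end{equation}

Choose $h=N^{-m/3}$. Then $U\lesssim L^{(2d-4)/3}$, and \eqref{smooth} and \eqref{Z2} give
\[
\|D\|_\infty\lesssim N^{-\gamma_m}+N^{-m/3}.
\]
Since $\gamma_m\le m/3$ exactly when $m\le12$, this proves part (a) except for its last bound.

\step{Almost every level} To prove (b) we may assume that $m\ge4$. Choose $h=N^{-m}$. The blocks with $H\le L^{(d+1)/2}$ are $\lesssim N^{-\gamma_m}$ by \eqref{Z2}. For the other blocks, \eqref{block}, \eqref{area} and \eqref{typ} give
\[
\|Z_H\|_2^2\lesssim\Bigl(1+\frac H{L^{(d+1)/2}}\Bigr)\frac{L^{-d-1}}H\lesssim L^{-3(d+1)/2}=N^{-1-2\gamma_m}.
\]
There are $O(\log N)$ blocks. By Chebyshev's inequality, the right side of \eqref{smooth} is $\lesssim N^{-\gamma_m}$ outside a set of measure $O(N^{-1-\eps})$. The Borel--Cantelli lemma proves (b).

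\step{Short intervals} Choose $h=N^{-p}$ with $p$ as in (c), so that $H\lesssim L^{2p-1}$. Since $Z_H$ contains only frequencies up to $2HL$, Bernstein's inequality and \eqref{Z1} give
\[
\|Z_H'\|_\infty\le2HL\|Z_H\|_\infty\lesssim L^{p-(d-1)/2}+L^{2p-d}+L^{3p-d-1}.
\]
All three exponents are negative. Together with \eqref{low}, this shows that $(D*\kappa_h)'\to0$ uniformly, so that $(F_N*\kappa_h)'$ is bounded. Part (c) follows from
\[
F_N(x+h)-F_N(x-h)\le F_N*\kappa_h(x+2h)-F_N*\kappa_h(x-2h).
\]

\step{Many atoms} It remains to prove the last bound in (a). Let $m\ge13$ and $h=N^{-3m/8}$. If $U\le L^{m/2+2}$, then \eqref{Z2} gives $|Z_H(x)|\lesssim L^{2-3m/4}$. We therefore only need to consider pairs $(H,x)$ with $|x|\le L$ and $U\ge L^{m/2+2}$. For such pairs
\begin{equation}\label{range}
H/N\ge L^{m/2},\qquad\Lambda:=|x|HL\ge L^{m/2}.
\end{equation}
Here we must use cancellation, which we obtain from a high moment with respect to the atoms.

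Let $n=(n_1,\dots,n_m)$ be multinomial with parameters $N$ and $w$. Let $b$ range over a closed cube $\mathcal B\subset\R^m$ that misses the coordinate hyperplanes. Take a smooth $\chi$ with compact support in $(0,\infty)$ that equals one on an interval containing all $b_j^2$, $b\in\mathcal B$. Define
\begin{align*}
\Upsilon(S,V)&=\chi(V/N)\int_0^\infty e^{it(S/\sqrt V-x)}\hat\kappa(ht)\,\beta\Bigl(\frac t{HL}\Bigr)\frac{dt}t,\\
Z(b,x)&=E\,\Upsilon\Bigl(\sum n_jb_j,\sum n_jb_j^2\Bigr).
\end{align*}
If $b_j=a_j-\bar a$ for all $j$, then $Z(b,x)=Z_H(x)$. The Fourier transform of $\Upsilon$ vanishes unless $s\asymp H$, and there it equals
\[
\hat\Upsilon(s,u)=\frac{2\pi N}s\int\chi(y)\,\hat\kappa(hsL\sqrt y)\,\beta\Bigl(\frac{s\sqrt y}H\Bigr)e^{-i(sxL\sqrt y+uNy)}\,dy .
\]
The first two of the following bounds are immediate from the definition. The other two follow from van der Corput's lemma and Carlson's inequality:
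\begin{equation}\label{four}
\|\Upsilon\|_\infty\le C,\quad\|\Upsilon\|_1\le\frac{CN}H,\quad\|\hat\Upsilon\|_\infty\le\frac{CN}{H\Lambda^{1/2}},\quad\|\hat\Upsilon\|_1\le C\Lambda^{1/2}.
\end{equation}

Let $q$ be even, and let $\omega(b)=\prod\omega_j(b_j)$ be a smooth, compactly supported majorant of the indicator of $\mathcal B$. Let $(n_{ij})$ be a $q\times m$ matrix whose rows are independent copies of $n$, and put $S^{(i)}=\sum_jn_{ij}b_j$ and $V^{(i)}=\sum_jn_{ij}b_j^2$. Then
\[
\int|Z(b,x)|^q\omega(b)\,db=E\,\Pi,\qquad\Pi=\int\prod_{i=1}^q\Upsilon_i(S^{(i)},V^{(i)})\,\omega(b)\,db,
\]
where half of the $\Upsilon_i$ equal $\Upsilon$ and the others $\overline\Upsilon$. For a fixed matrix, let $\Xi(\xi_1,\dots,\xi_q)$, $\xi_i\in\R^2$, be the Fourier transform of the image of $\omega\,db$ under $b\mapsto(S^{(i)},V^{(i)})_{i\le q}$. It is a product of $m$ integrals with quadratic phase. Van der Corput's lemma, or one integration by parts where the linear term dominates, gives
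\[
|\Xi|\le C\prod_{j=1}^m(1+|y_j|)^{-1/2},\qquad y_j=\sum_in_{ij}\xi_i\in\R^2 .
\]

Select columns that form a basis of the column space, remove them, and repeat this with the remaining columns until five bases, possibly empty, have been selected. Their spans decrease. Let $r$ be the dimension of the fifth span, and choose a set $I$ of $r$ rows such that this span projects onto $\R^I$. Each of the five bases then contains $r$ columns that form a nonsingular integer minor with the rows in $I$.

We keep only these five groups of columns in the bound for $\Xi$, apply H\"older's inequality, and in each group take the $y_j$ as new variables. The Jacobians are nonzero integers, and $(1+|y|)^{-5/2}$ is integrable on $\R^2$. Hence
\[
\int|\Xi|\prod_{i\in I}d\xi_i\le C,
\]
uniformly in the other $\xi_i$. Fourier inversion gives $|\Pi|\le C\|\hat\Upsilon\|_\infty^r\|\hat\Upsilon\|_1^{q-r}$. Setting the other $\xi_i$ equal to zero, we also see that $(S^{(i)},V^{(i)})_{i\in I}$ has a bounded density under $\omega\,db$, so that $|\Pi|\le C\|\Upsilon\|_1^r\|\Upsilon\|_\infty^{q-r}$. By \eqref{four} and \eqref{range},
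\begin{equation}\label{Pi}
|\Pi|\le C(N/H)^r\min(1,\Lambda^{q/2-r})\le CL^{-\frac m2\{r+(r-q/2)_+\}}.
\end{equation}

Small values of $r$ are unlikely. The probability of any matrix is at most $CL^q$ times its probability when the entries are independent Poisson variables with means $Nw_j$. These variables have point probabilities $O(1/L)$, so a Poisson column lies in a given subspace of dimension $r$ with probability $O(L^{-(q-r)})$. At least $m-5q$ columns were not selected, and all of these lie in the span of the fifth basis. The number of choices for the five index sets is bounded. Thus the value $r$ has probability at most
\[
CL^{q-(q-r)(m-5q)}\le CL^{q+5q^2-m(q-r)}.
\]
Since $q-\frac r2+\frac12(r-\frac q2)_+\ge\frac34q$ for all $r$, multiplication by \eqref{Pi} gives
\begin{equation}\label{moment}
\int_{\mathcal B}|Z(b,x)|^q\,db\le CL^{q(1+5q-3m/4)}.
\end{equation}

Finally we pass to the supremum over $x$ and to the hyperplane $w\cdot b=0$. Choose $q$ with $\sqrt m\le q<\sqrt m+2$, and put
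\[
\tau=L^{e_m-3m/4},\qquad e_m=1+5q+\frac{4m+4}q\le13\sqrt m .
\]
The function $Z$ has Lipschitz constant $O(HN)=O(L^{3m/4+2})$ in $(b,x)$. Let $b$ lie on the hyperplane and in a fixed closed cube interior to $\mathcal B$. Suppose that $|Z(b,x)|>2\tau$ for some $x$ with $|x|\le L-1$ and $U\ge L^{m/2+2}$. Then $|Z|>\tau$ persists if we add to $b$ a vector $(y,\dots,y)$ with $|y|\le L^{-2m}$ and increase $|x|$ by at most $L^{-2m}$. Integrating \eqref{moment} over $x$, we find that these $b$ form a set of $(m-1)$-dimensional measure at most
\[
CL^{4m+1}\,\tau^{-q}L^{q(1+5q-3m/4)}=CL^{-3}.
\]
This is summable over $N$ and the $O(\log N)$ values of $H$. Countably many cubes cover almost all of the hyperplane, and $a\mapsto(a_j-\bar a)_{j\le m}$ maps $\R^m$ linearly onto it. Recall also that $Z_H(x)$ is negligible for $|x|>CK^4$. For almost every $a$ and all large $N$, the remaining blocks in \eqref{smooth} are therefore at most $2\tau$. Hence $\|D\|_\infty\lesssim N^{-3m/8+13\sqrt m/2}$, and the proof of Theorem 1.3 is complete.

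\renewcommand\bibsection{\section*{REFERENCES}}
\end{document}
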